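# HOW UNBOUNDED CAN THE GRADIENT NOISE BE? A $g\log g$ THRESHOLD FOR ACCELERATED SCHATTEN MOMENTUM DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic Schatten momentum descent (SSMD), a family containing idealized Muon, converges in expectation when the noise grows at most affinely with the gradient norm $g$. The known rates are $T^{-1/3}$ with momentum variance reduction (MVR) and $T^{-1/4}$ with an exponential moving average (EMA). We determine how much faster the noise may grow under $(L_0,L_1)$-smoothness. (a) With its standard schedule, MVR keeps its rate for growth $o(g\log g)$. For every growth $\omega(g\log g)$, its expected gradient norm diverges on a fixed convex problem. (b) Tuning does not restore the rate. With the best step size, momentum and batch size, MVR needs $\Theta(\epsilon^{-4+1/k})$ samples for growth $g\log^k g$, $k\ge1$, and $\Theta(\epsilon^{-4}/\log(1/\epsilon))$ samples for growth $g^\gamma$, for every $\gamma>1$. (c) EMA and heavy-ball momentum keep their rate under arbitrary growth. (d) Clipping the MVR increment gives $T^{-1/3}$ under arbitrary growth.

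## 1 INTRODUCTION

Muon (Jordan et al., 2024) moves along the polar factor of a momentum matrix. It is the $p=\infty$ member of a family of Schatten-$p$ methods whose $p=2$ member is normalized SGD with momentum (Cutkosky & Mehta, 2020). Their fixed step length suits $(L_0,L_1)$-smooth objectives, where curvature grows with the gradient (Zhang et al., 2020).

Noise can grow with the gradient too. Chen et al. (2023) and Liu et al. (2023a) obtained $\epsilon^{-3}$ complexity under generalized smoothness and affine noise, and Liu & Zhou (2025) treated affine heavy-tailed noise. Our starting point is Anonymous (2026), cited below as [A]. That paper allows affine growth in both the gradient noise and the centered gradient-difference noise, and proves the rates $T^{-1/3}$ and $T^{-1/4}$ in every Schatten geometry.

Its proofs use affine growth in the same way for both estimators: averaging makes the noise a small multiple of $1+g$, and descent absorbs it. Yet the exponential loss with a uniform feature already violates the affine bounds (Section 4). *We ask how fast the noise may grow before these guarantees become false, and whether the answer is the same for the two estimators.*

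**Organization** Section 2 fixes notation, Section 3 states the results, Section 4 gives an example, and Section 5 lists what remains open. Appendix A contains the common tools. Appendices B, C and D treat MVR, EMA and clipped MVR.

### 1.1 Summary of Results

Every method below uses independent samples $\xi_t$, a weight $a\in(0,1]$, and the update $W_{t+1}=W_t-\eta\,\mathcal D_p(M_t)$, where $\mathcal D_p$ is the Schatten-$p$ steepest direction. Put
$$Y_t=\nabla f(W_t;\xi_t)-(1-a)\nabla f(W_{t-1};\xi_t).$$

| Algorithm | $M_0$ | $M_t$ for $t\ge1$ |
|---|---|---|
| **1. SSMD-MVR** | $\nabla f(W_0;\xi_0)$ | $(1-a)M_{t-1}+Y_t$ |
| **2. SSMD-EMA** | $\nabla f(W_0;\xi_0)$ | $(1-a)M_{t-1}+a\nabla f(W_t;\xi_t)$ |
| **3. Heavy ball** (buffer multiplied by $a$) | $a\nabla f(W_0;\xi_0)$ | as in Algorithm 2 |
| **4. Clipped MVR** | $0$ | $(1-a)M_{t-1}+Y_t\min\{1,\sqrt a/\lVert Y_t\rVert_F\}$ |

Algorithms 1–3 are those of [A], and Algorithm 1 uses the STORM estimator (Cutkosky & Orabona, 2019).

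**Replacing the Affine Bounds by a Growth Function** We bound both noise standard deviations by $\psi(g)$, for an arbitrary nondecreasing $\psi$. The smoothness assumption and the convergence criterion remain those of [A]. Table 1 gives the outcome.

| Growth $\psi(g)$ | MVR | EMA, heavy ball | Clipped MVR |
|---|---|---|---|
| affine | $O(\epsilon^{-3})$ [A] | $O(\epsilon^{-4})$ [A] | $O(\epsilon^{-3})$ |
| $o(g\log g)$ | $O(\epsilon^{-3})$ | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ |
| $g\log^kg$, $k\ge1$ | $\Theta(\epsilon^{-4+1/k})$ | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ |
| $g^\gamma$, $\gamma>1$ | $\Theta(\epsilon^{-4}/\log\frac1\epsilon)$ | $O(\epsilon^{-4})$ | $O(\epsilon^{-3})$ |

Table 1: Samples needed for expected average gradient norm $\epsilon$. The $\Theta$ entries are optimized over step size, momentum and batch size. The last two columns hold for every $\psi$.

**Why the Estimators Differ** Informally, an outlier of size $e^x$ controls the direction for about $x/a$ steps, hence over a distance $\eta x/a$. Suppose the averaged noise overwhelms the gradient at distance $\Lambda$ from the start. The iterate gets there with probability about $\exp(-\Theta(a\Lambda/\eta))$, and its gradient can then grow to $\exp(\Theta(\eta T))$. Stability thus requires $a\Lambda/\eta\gtrsim\eta T$. The EMA schedule has $a/\eta\asymp\eta T$, so a large constant $\Lambda$ suffices. The MVR schedule has $a/\eta\asymp1$ and needs $\Lambda\gtrsim T^{1/3}$.

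**Comparison to Related Works** Beyond affine noise, Patel & Zhang (2021) give asymptotic results for SGD. Hong & Lin (2024) give high-probability bounds for Adam with light-tailed noise growing subquadratically in $g$. Fazla et al. (2026) and Upadhyay et al. (2026) let the variance grow with the distance from the initial point. The minimax bounds of Arjevani et al. (2023) and Liang & Luo (2026) concern uniformly bounded noise moments. We know of no earlier growth threshold for these methods, and no in-expectation rate for them under arbitrary growth.

Several ingredients have precedents.

- The stopping-time localization follows Li et al. (2023).
- Our potential is a high-moment version of the weighted second moment in [A].
- Oracles that mislead except on rare samples are standard (Arjevani et al., 2023; Hübler et al., 2025).
- Moment divergence through rare excursions is known for Euler schemes and their multilevel variants (Hutzenthaler et al., 2011; 2013).
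- Clipping was combined with normalized STORM by Liu et al. (2023b), and MARS (Yuan et al., 2025) clips a multiple of $Y_t$. For Algorithm 4 we claim only the guarantee.

## 2 MATHEMATICAL PRELIMINARIES

We work in $\mathbb R^{m\times n}$ with conjugate exponents $p,q\in[1,\infty]$. Let $\rho=\min\{m,n\}^{|1/q-1/2|}$. Each of $\|\cdot\|_{S_p}$ and $\|\cdot\|_{S_q}$ is within a factor $\rho$ of $\|\cdot\|_F$.

For a compact SVD $M=U\Sigma V^\top\neq0$, set $\mathcal D_p(M)=U\Sigma^{q-1}V^\top/\|M\|_{S_q}^{q-1}$ if $q<\infty$, and $\mathcal D_p(M)=u_1v_1^\top$ if $q=\infty$. Set $\mathcal D_p(0)=0$. This map is invariant under positive scaling and satisfies
$$\|\mathcal D_p(M)\|_{S_p}\le1,\qquad \langle M,\mathcal D_p(M)\rangle=\|M\|_{S_q}.$$

Write $F=\mathbb E f(\cdot;\xi)$, $Z(W;\xi)=\nabla f(W;\xi)-\nabla F(W)$, $g(W)=\|\nabla F(W)\|_{S_q}$ and $g_t=g(W_t)$. Let $S(X,X')$ be the supremum of $g$ on the segment $[X,X']$. The initial point is deterministic, $F^*=\inf F$, and $\Delta=F(W_0)-F^*$. The samples up to time $t$ generate $\mathcal F_t$, so $W_{t+1}$ is $\mathcal F_t$-measurable. The criterion is
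$$\mathcal R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\,g_t .$$

## 3 MAIN THEORETICAL RESULTS

The first two assumptions come from [A].

**Assumption 1** (Regularity and Unbiasedness). The losses $f(\cdot;\xi)$ are nonnegative and differentiable, $F$ is continuously differentiable, and $\mathbb EZ(W;\xi)=0$.

**Assumption 2** (Clipped Schatten Smoothness). With $\bar p=\min\{p,2\}$ and $\bar q=\max\{q,2\}$,
$$\|\nabla F(X)-\nabla F(X')\|_{S_{\bar q}}\le\big(L_0+L_1S(X,X')\big)\|X-X'\|_{S_{\bar p}} .$$

A *growth function* is any nondecreasing $\psi:[0,\infty)\to[1,\infty)$.

**Assumption 3** (Noise Growth). $\mathbb E\|Z(W;\xi)\|_F^2\le\psi(g(W))^2$.

**Assumption 4** (Gradient-Difference Noise Growth). $\mathbb E\|Z(X;\xi)-Z(X';\xi)\|_{S_q}^2\le\psi(S(X,X'))^2\|X-X'\|_{S_p}^2$.

The noise conditions of [A] imply Assumptions 3 and 4 with an affine $\psi$. Throughout,
$$\ell=\rho^2\max\{1,L_0,L_1\},\qquad h=\eta\ell,\qquad h_0=\eta_0\ell .$$
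Asymptotic notation holds the problem parameters fixed.

**Theorem 1** (Growth Threshold for SSMD with MVR). *Run Algorithm 1 with the schedule of [A], namely $a=T^{-2/3}$ and $\eta=\eta_0T^{-2/3}$.*

*(i) If Assumptions 1–4 hold with $\psi(g)=o(g\log g)$ as $g\to\infty$, then $\mathcal R_T=O(T^{-1/3})$ for every $\eta_0>0$.*

*(ii) Suppose $\psi(g)/(g\log g)\to\infty$. There is one problem, with $F(W)=\cosh W_{11}+\mathrm{const}$, that satisfies Assumptions 1–4 with a constant multiple of $\psi$ and on which, for every $\eta_0>0$,*
$$\mathcal R_T\ge\exp\big((\eta_0-o(1))T^{1/3}\big).$$

The proof is in Appendix B.1. Part (i) also removes the upper bound on $\eta_0$ required in [A].

We next optimize the parameters. Let $\mathcal P(\psi)$ be the class of problems satisfying Assumptions 1–4 with $L_0=L_1=1$ and $\Delta\le1$. Allow each $\xi_t$ to be a batch of $B$ independent samples whose gradients are averaged. Let $N_\psi(\epsilon)$ be the least $BT$ for which some $(a,\eta)$ makes Algorithm 1 achieve $\mathcal R_T\le\epsilon$ on all of $\mathcal P(\psi)$.

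**Theorem 2** (Complexity of Optimally Tuned MVR). *Fix $k\ge1$ or $\gamma>1$, and let $\sigma$ exceed a constant depending only on that exponent. For all $m,n,p$, as $\epsilon\to0$,*
$$N_\psi(\epsilon)=\begin{cases}\Theta(\epsilon^{-4+1/k}),&\psi(g)=\sigma(1+g)\log^k(e+g),\\[2pt] \Theta\big(\epsilon^{-4}/\log(1/\epsilon)\big),&\psi(g)=\sigma(1+g)^\gamma .\end{cases}$$
*The upper bounds use $B=1$.*

The proof is in Appendix B.2. Among power laws, affine growth is therefore the last for which MVR has a better exponent than $4$.

**Theorem 3** (SSMD with EMA or Heavy-Ball Momentum). *Let Assumptions 1–3 hold with any growth function. Run Algorithm 2 or 3 with $a=T^{-1/2}$ and $\eta=\eta_0T^{-3/4}$, for any $\eta_0>0$. Put $K=\Delta+2+6\eta_0(9h_0+\rho\psi(4))$. For all $T\ge T_0(\psi,\Delta,\ell,\rho,\eta_0)$,*
$$\mathcal R_T\le\frac{4K}{\eta_0T^{1/4}}+(1+g_0)e^{-h_0T^{1/4}} .$$

The proof is in Appendix C. At $p=\infty$ this covers idealized Muon. The leading constant involves only $\psi(4)$, and the growth of $\psi$ affects only $T_0$.

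**Theorem 4** (SSMD with Clipped MVR). *Let Assumptions 1–4 hold with any growth function. For every $\eta_0>0$, Algorithm 4 with $a=T^{-2/3}$ and $\eta=\eta_0T^{-2/3}$ satisfies $\mathcal R_T=O(T^{-1/3})$.*

The proof is in Appendix D. The algorithm needs no knowledge of $\psi$. Thus the loss in Theorem 2 is caused by the unclipped estimator, and the problem class itself still admits $\epsilon^{-3}$ complexity.

## 4 AN EXAMPLE OF SUPERLINEAR NOISE

Let $f(w;z)=e^{wz}$ for $w\in\mathbb R$, where $z$ has density proportional to $(1-z^2)^{2k-1}$ on $(-1,1)$ and $k>0$. For fixed $j\ge0$ and $s>0$, Laplace's method at the endpoints gives
$$\mathbb E\,|z|^je^{swz}\asymp e^{s|w|}|w|^{-2k}\qquad(|w|\to\infty).$$
Both $F''$ and $g=|F'|$ have order $e^{|w|}|w|^{-2k}$, so Assumption 2 holds. The standard deviations of $f'$ and $f''$ have order $e^{|w|}|w|^{-k}\asymp g\log^kg$.

The logarithmic scale of Theorem 2 thus arises from a standard loss with bounded features. A uniform feature gives $k=1/2$, which violates both affine conditions of [A] and is covered by Theorem 1(i). Our lower bounds use a different instance.

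## 5 CONCLUSION

SSMD-MVR retains $\epsilon^{-3}$ complexity up to noise growth $g\log g$. Beyond that level its exponent rises to $4$, whatever the step size, momentum and batch size. EMA, heavy ball and clipped MVR have no such threshold.

The negative results concern the expectation criterion of [A] and are driven by rare runs. In probability, MVR keeps its rate for every $\psi$ (Remark 1). These results also use $L_1>0$, parameters that are constant within a run, and a common growth function in Assumptions 3 and 4. We have not determined the thresholds without these restrictions.

## REFERENCES

[A] Anonymous. Accelerating stochastic Schatten momentum descent against unbounded gradient noise. Under review, 2026.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. ICML, 2023.

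A. Cutkosky, H. Mehta. Momentum improves normalized SGD. ICML, 2020.

A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

A. Fazla, E. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620, 2026.

Y. Hong, J. Lin. On convergence of Adam for stochastic optimization under relaxed assumptions. NeurIPS, 2024.

F. Hübler, I. Fatkhullin, N. He. From gradient clipping to normalization for heavy tailed SGD. AISTATS, 2025.

M. Hutzenthaler, A. Jentzen, P. Kloeden. Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A*, 2011.

M. Hutzenthaler, A. Jentzen, P. Kloeden. Divergence of the multilevel Monte Carlo Euler method for nonlinear stochastic differential equations. *Ann. Appl. Probab.*, 2013.

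K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. NeurIPS, 2023.

Y. Liang, L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.

Z. Liu, S. Jagabathula, Z. Zhou. Near-optimal non-convex stochastic optimization under generalized smoothness. arXiv:2302.06032, 2023a.

Z. Liu, J. Zhang, Z. Zhou. Breaking the lower bound with (little) structure: Acceleration in non-convex stochastic optimization with heavy-tailed noise. COLT, 2023b.

Z. Liu, Z. Zhou. Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping. ICLR, 2025.

V. Patel, S. Zhang. Stochastic gradient descent on nonconvex functions with general noise models. arXiv:2104.00423, 2021.

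A. Upadhyay, A. Fazla, A. Hashemi. Beyond bounded variance: Variance-reduced normalized methods for nonconvex optimization under Blum-Gladyshev noise. arXiv:2605.15314, 2026.

H. Yuan, Y. Liu, S. Wu, X. Zhou, Q. Gu. MARS: Unleashing the power of variance reduction for training large models. ICML, 2025.

J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. ICLR, 2020.

## A BACKGROUND MATHEMATICS

### A.1 Consequences of Smoothness

The following facts are standard (cf. Chen et al., 2023).

**Lemma 1.** *Under Assumptions 1 and 2, let $d=\|V\|_{S_p}$. Then:*

*(i) $\|\nabla F(X+V)-\nabla F(X)\|_{S_q}\le(e^{\ell d}-1)(1+g(X))$, and hence $1+g(X+V)\le e^{\ell d}(1+g(X))$.*

*(ii) If $\ell d\le1$, then $F(X+V)\le F(X)+\langle\nabla F(X),V\rangle+\ell d^2(1+g(X))$.*

*(iii) $g(X)\le1+4\ell(F(X)-F^*)$.*

*Proof.* Norm comparison gives $\|\nabla F(X)-\nabla F(X')\|_{S_q}\le\ell(1+S(X,X'))\|X-X'\|_{S_p}$. Cut $[X,X+V]$ into $J$ equal pieces with $x=\ell d/J<1$. On a piece starting at $X'$, the supremum $S$ of $g$ satisfies $1+S\le1+g(X')+x(1+S)$. By induction, the gradient changes by at most $x(1-x)^{-i}(1+g(X))$ on the $i$th piece. Summing and letting $J\to\infty$ proves (i).

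Integrating (i), with $e^y-1\le2y$ on $[0,1]$, proves (ii). For (iii), take $V=-\mathcal D_p(\nabla F(X))/(2\ell)$ in (ii). ∎

Every run therefore satisfies $g_t\le(1+g_0)e^{hT}$ for $t\le T$. For $h\le1$, part (ii) and the properties of $\mathcal D_p$ give
$$F(W_{t+1})-F(W_t)\le\eta\min\big\{g_t,\ -g_t+2\|M_t-\nabla F(W_t)\|_{S_q}\big\}+\eta h(1+g_t).\tag{1}$$

### A.2 A Stability Lemma

The next lemma controls a moment of order about $a/h$ of the stopped loss, using only second moments of the noise.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and put $\lambda=1+2h/a$ and $\theta=1+a/(16h)$. Suppose there are adapted matrices $E_t$, numbers $b,\nu\ge0$ and $G\ge g_0$, and a nondecreasing function $v\ge0$ such that:*

*(a) $\|M_t-\nabla F(W_t)\|_{S_q}\le\|E_t\|_F+b(1+g_t)$;*

*(b) $\mathbb E\|E_0\|_F^2\le\nu^2$ and $\mathbb E[\|E_{t+1}\|_F^2\mid\mathcal F_t]\le(1-a)^2\|E_t\|_F^2+a\,v(g_{t+1})^2$;*

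*(c) $\kappa:=h+2b+v(2\lambda)\le1/4$, and $v(g)\le g/(40\lambda)$ whenever $2\lambda\le g\le G$.*

*Put $U_0=\Delta+1+3(\eta/a)(\kappa+g_0/20+\nu)+6\kappa\eta T$. Then*
$$\mathcal R_T\le\frac{4U_0}{\eta T}+(1+g_0)e^{hT}\Big(\frac{8\ell U_0}{G}\Big)^{\theta}.\tag{2}$$
*If $G\ge(1+g_0)e^{hT}$, the last term can be omitted.*

*Proof.* **Step 1: a predictable noise scale.** Define
$$s_0=\kappa+g_0/20+\nu,\qquad s_{t+1}=(1-a)s_t+a(\kappa+g_t/20).$$
Then $s_t\ge\kappa>0$. The quantity $w_t=1+20(s_t-\kappa)$ satisfies $w_0\ge1+g_0$ and $w_{t+1}=(1-a)w_t+a(1+g_t)$. By induction $w_t\ge(1+g_t)/\lambda$, since Lemma 1(i) gives
$$w_{t+1}\ge(1-a+a\lambda)\frac{1+g_t}{\lambda}=(1+2h)\frac{1+g_t}{\lambda}\ge\frac{1+g_{t+1}}\lambda .$$
If $g_t\ge2\lambda$, this yields $s_t\ge g_t/(40\lambda)$. If $g_t\le2\lambda$, then $v(g_t)\le\kappa$. Thus
$$v(g_t)\le s_t\quad\text{whenever } g_t\le G.$$
Put $Q_t=\|E_t\|_F^2/s_t$. Since $s_{t+1}\ge(1-a)s_t$, hypothesis (b) gives, on the $\mathcal F_t$-measurable event $\{g_{t+1}\le G\}$,
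$$\mathbb E[Q_{t+1}\mid\mathcal F_t]\le(1-a)Q_t+as_{t+1}.\tag{3}$$

**Step 2: a slowly growing energy.** For $0\le t\le T$ let
$$U_t=F(W_t)-F^*+1+\frac{3\eta}{a}s_t+6\kappa\eta(T-t)+\frac\eta2\sum_{i<t}g_i .$$
Then $U_{t+1}$ is $\mathcal F_t$-measurable, and $g_t\le4\ell U_t$ by Lemma 1(iii). In one step, the terms other than $F(W_t)$ change by
$$\eta\big(-3s_t-3\kappa+\tfrac{13}{20}g_t\big).$$
The first branch of (1) bounds the change in $F$ by $\eta(\frac54g_t+\kappa)$. The second branch, with (a) and $2\|E_t\|_F\le s_t+Q_t$, bounds it by $\eta(-\frac34g_t+\kappa+s_t+Q_t)$. Adding gives, respectively,
$$U_{t+1}\le U_t+2\eta g_t\le(1+8h)U_t,\qquad U_{t+1}-U_t\le\eta Q_t-2\eta s_{t+1}.\tag{4}$$

**Step 3: a supermartingale.** Let $\tau=\min\{t:g_t>G\}$ and
$$V_t=U_t^\theta+\frac{2\theta\eta}{a}U_t^{\theta-1}Q_t\,\mathbf 1\{t<\tau\}.$$
Convexity gives $U_{t+1}^\theta\le U_t^\theta+\theta U_{t+1}^{\theta-1}(U_{t+1}-U_t)$. On $\{t<\tau\wedge T\}$, (3) and (4) therefore imply
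$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le U_t^\theta+\frac{2\theta\eta}{a}\Big(1-\frac a2\Big)U_{t+1}^{\theta-1}Q_t\le V_t .$$
The last inequality uses $(1+8h)^{\theta-1}\le e^{a/2}$. Also $\mathbb EQ_0\le s_0$, so $\mathbb EV_0\le(1+2\theta/3)U_0^\theta$. Consequently
$$\mathbb E\,U_{\tau\wedge T}^\theta\le(2U_0)^\theta.\tag{5}$$

On $\{\tau\ge T\}$ the average gradient norm is at most $2U_{\tau\wedge T}/(\eta T)$. By Jensen's inequality this contributes at most the first term of (2). On $\{\tau<T\}$ we have $U_\tau\ge G/(4\ell)$, so this event has probability at most $(8\ell U_0/G)^\theta$. On it, use $g_t\le(1+g_0)e^{hT}$. The event is empty if $G\ge(1+g_0)e^{hT}$. ∎

## B CONVERGENCE AND DIVERGENCE OF SSMD-MVR

**The error process.** Let $h\le1/4$ and $E_t=\rho(M_t-\nabla F(W_t))$. Then
$$E_t=(1-a)E_{t-1}+\rho\big[aZ(W_t;\xi_t)+(1-a)\big(Z(W_t;\xi_t)-Z(W_{t-1};\xi_t)\big)\big].$$
The bracket is conditionally centered, and Lemma 1(i) gives $S(W_{t-1},W_t)\le1+2g_t$. So hypotheses (a) and (b) of Lemma 2 hold with
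$$b=0,\qquad\nu=\rho\psi(g_0),\qquad v(g)=\rho^2\,\frac{a+\eta}{\sqrt a}\,\psi(1+2g).\tag{6}$$

**The hard instance.** All our instances depend only on $x=W_{11}$ and start at $x_0=1$. Their gradients are multiples of $e_1e_1^\top$, and $|W_{11}|$ is at most every Schatten norm of $W$. It therefore suffices to verify the assumptions in dimension one, where $x_{t+1}=x_t-\eta\operatorname{sign}M_t$.

Call $\phi:\mathbb R\to[1,\infty)$ *admissible* if it is nondecreasing, locally Lipschitz, constant on $(-\infty,1]$, and satisfies $\phi'\le A\phi$ almost everywhere for some $A$. Let $\xi=(u,u')$ be uniform on $(0,1)^2$, and put
$$\zeta=3-2(u')^{-1/3},\qquad\chi(x)=2\phi(x)^2\big(1-\phi(x)^2u\big)_+,\qquad\omega(x)=(1-|x-1|)_+ .$$
Define
$$H(x;\xi)=\tfrac12e^x\chi(x)+\zeta\omega(x),\qquad f(x;\xi)=\tfrac12e^{-x}+|\zeta|+\int_{-\infty}^xH(y;\xi)\,dy.\tag{7}$$
For $x\ge2$, the sample gradient has the wrong sign with probability at least $1-\phi(x)^{-2}$.

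We use three intermediate lemmas, proved in Appendix B.3.

**Lemma 3** (Validity). *Problem (7) has $F=\cosh+\mathrm{const}$. It belongs to $\mathcal P(\psi)$ if $\psi(|\sinh x|)\ge2+(1+2A)e^x\phi(x)$ for all $x$.*

**Lemma 4** (Escape). *Run Algorithm 1 on (7) with batch size $B$, $a\le1/2$ and $\eta\le1$. If $\Lambda\ge2$ and $\phi(\Lambda)\ge2$, then, for an absolute constant $C_0$,*
$$\log\mathcal R_T\ge\eta T-C_0\Big[\Lambda+\log\frac{BT}\eta+\frac1\eta\Big(a\Lambda+B\int_\Lambda^\infty\phi^{-2}\Big)\Big].$$

**Lemma 5** (Necessary Tuning). *If Algorithm 1 achieves $\mathcal R_T\le\epsilon<1/2$ on all of $\mathcal P(\psi)$, then*
$$\eta T\ge\frac1{4\epsilon},\qquad\eta\le3\epsilon,\qquad a\le120^2B\epsilon^2 .$$

### B.1 Proof of Theorem 1

**(i)** Apply Lemma 2 with (6) and $G=(1+g_0)e^{hT}$. Here $\lambda=1+2h_0$ is constant, $\log G=\Theta(T^{1/3})$, and $v(g)=\rho^2(1+\eta_0)T^{-1/3}\psi(1+2g)$. The growth hypothesis gives
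$$\sup_{2\lambda\le g\le G}\frac{v(g)}g=T^{-1/3}\,o(\log G)=o(1).$$
Also $\kappa=O(T^{-1/3})$, so (c) holds for large $T$ and $U_0=O(1)$. Hence $\mathcal R_T\le4U_0/(\eta_0T^{1/3})$.

**(ii)** For $y\ge1$ let $\beta(y)=\psi(\sinh y)/(ye^y)$. This function is bounded away from zero and tends to infinity. For $x\ge1$ put
$$c(x)=1+\inf_{y\ge1}\{\beta(y)+(x-y)_+\}.$$
Then $c$ is nondecreasing and $1$-Lipschitz, tends to infinity, and satisfies $1\le c\le1+\beta$. Set $\phi(x)=xc(x)$ for $x\ge1$, extended constantly to the left. It is admissible with $A=2$. For $x\ge1$,
$$e^x\phi(x)\le xe^x+\psi(\sinh x)=O(\psi(\sinh x)),$$
and $e^x\phi(x)$ is bounded for $x\le1$. By Lemma 3, problem (7) lies in $\mathcal P(C\psi)$ for some $C$.

Fix $\delta>0$ and apply Lemma 4 with $B=1$ and $\Lambda=\delta T^{1/3}$. Since $\phi(x)/x\to\infty$, we have $\int_\Lambda^\infty\phi^{-2}=o(1/\Lambda)$. Therefore
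$$\liminf_{T\to\infty}T^{-1/3}\log\mathcal R_T\ge\eta_0-C_0\delta(1+1/\eta_0).$$
Let $\delta\downarrow0$. ∎

**Remark 1.** For any $\psi$ and any fixed $G$, the schedule of Theorem 1 satisfies (c) for large $T$, with $U_0=O(1)$ independently of $G$. Taking $G$ large in (5) shows that $T^{1/3}\cdot\frac1T\sum_{t<T}g_t$ is bounded in probability.

### B.2 Proof of Theorem 2

Put $\Lambda_\epsilon=\epsilon^{-1/k}$ in the first case and $\Lambda_\epsilon=\log(1/\epsilon)$ in the second. In both, $\Lambda_\epsilon\to\infty$ and $\Lambda_\epsilon\le1/\epsilon$. We show that $N_\psi(\epsilon)=\Theta(\epsilon^{-4}/\Lambda_\epsilon)$.

**Upper bound.** For a constant $K\ge\ell$, take
$$B=1,\qquad T=\lceil K\epsilon^{-4}/\Lambda_\epsilon\rceil,\qquad a=\epsilon^2,\qquad\eta=1/(\epsilon T).$$
Then $\eta\le h\le a$, so $\lambda\le3$, and (6) gives $v(g)\le2\rho^2\epsilon\,\psi(1+2g)$. Lemma 1(iii) gives $g_0\le1+4\ell$. Hence $\kappa=O(\epsilon)$ and $U_0=O(1)$, uniformly over $\mathcal P(\psi)$ and $K$.

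Take $G=e^{c\Lambda_\epsilon}$. For small $\epsilon$ and $2\le g\le G$, the ratio $\psi(1+2g)/g$ is at most $3\sigma(2c)^k/\epsilon$ in the first case, and at most $3^\gamma\sigma\epsilon^{-c(\gamma-1)}$ in the second. So (c) holds for a sufficiently small $c>0$ that does not depend on $K$.

For small $\epsilon$ we have $8\ell U_0/G\le e^{-c\Lambda_\epsilon/2}$. Moreover $\theta\ge K/(16\ell\epsilon\Lambda_\epsilon)$. Thus (2) gives
$$\mathcal R_T\le4U_0\epsilon+(1+g_0)\exp\Big(\frac\ell\epsilon-\frac{cK}{32\ell\epsilon}\Big).$$
For $K$ large this is $O(\epsilon)$. Rescaling $\epsilon$ by a constant proves the upper bound.

**Lower bound.** Take $\phi(x)=\max\{1,x\}^k$ in the first case and $\phi(x)=e^{(\gamma-1)\max\{1,x\}}$ in the second. By Lemma 3, problem (7) lies in $\mathcal P(\psi)$ once $\sigma$ is large enough.

Suppose some parameters achieve accuracy $\epsilon$ on $\mathcal P(\psi)$ with $N=BT\le c\,\epsilon^{-4}/\Lambda_\epsilon$, where $c\le1$ is chosen below. Lemma 5 gives $T\ge1/(12\epsilon^2)$, and hence
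$$a\le12\cdot120^2\epsilon^4N=o(1).$$
It also gives $\eta=o(1)$ and $1/\eta\le4\epsilon T$. In particular $\log(BT/\eta)=O(\log(1/\epsilon))$.

Let $\delta=1/(16C_0)$. Choose $\Lambda=\delta\Lambda_\epsilon$ in the first case and $\Lambda=\Lambda_\epsilon/(\gamma-1)$ in the second. For small $\epsilon$, Lemma 4 applies and $\Lambda\le\delta/\epsilon$. The integral $\int_\Lambda^\infty\phi^{-2}$ is at most $\delta^{1-2k}\epsilon^2\Lambda_\epsilon$ in the first case and equals $\epsilon^2/(2\gamma-2)$ in the second. Together with $a\le120^2B\epsilon^2$, this gives
$$\frac1\eta\Big(a\Lambda+B\int_\Lambda^\infty\phi^{-2}\Big)\le C_1\epsilon^3N\Lambda_\epsilon\le\frac{C_1c}\epsilon,$$
with $C_1$ independent of $c$. Choose $c\le1/(16C_0C_1)$. Lemma 4 then yields
$$\log\mathcal R_T\ge\Big(\frac14-\frac1{16}-\frac1{16}-o(1)\Big)\frac1\epsilon,$$
contradicting $\mathcal R_T\le\epsilon$. ∎

### B.3 Proof of the Intermediate Lemmas

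*Proof of Lemma 3.* We have $\zeta\le1$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=3$. Integration in $u$ gives
$$\mathbb E\chi=1,\qquad\mathbb E\chi^2=\tfrac43\phi^2,\qquad\mathbb E(\chi')^2=\tfrac{16}3(\phi')^2\quad\text{a.e.}$$
Since $\chi\ge0$ and $\int\omega=1$, each loss is nonnegative. Each is $C^1$, the gradients are unbiased, and $F=\cosh+\mathbb E|\zeta|$. Thus $\Delta=\cosh1-1<1$ and $0\le F''\le1+|F'|$.

The noise is $Z=\frac12e^x(\chi-1)+\zeta\omega$, which is locally Lipschitz in $x$. By the displayed moments, the $L^2$ norms of $Z$ and $\partial_xZ$ are at most $2+(1+2A)e^x\phi(x)$. The first bound gives Assumption 3. The second gives Assumption 4 by Minkowski's integral inequality. ∎

*Proof of Lemma 4.* We construct an event on which $x_t=y_t:=1+\eta t$ for all $t$. Let $J=\lceil\Lambda/\eta\rceil$, so that $1+\Lambda\le y_J\le2+\Lambda$. A bar with subscript $i$ denotes an average over batch $i$.

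If $x_i=y_i$ for all $i\le t$, unrolling the MVR recursion gives
$$M_t=-\tfrac12e^{-y_t}+(1-a)^t\bar H_0(y_0)+\sum_{i=1}^t(1-a)^{t-i}\big[\bar H_i(y_i)-(1-a)\bar H_i(y_{i-1})\big].$$
Now $\chi\ge0$, $0\le\omega\le1$, $\omega(y_0)=1$, and $\omega(y_i)=0$ for $i\ge J$. Therefore
$$M_t<(1-a)^t\Big[\bar\zeta_0+\sum_{i=0}^t(1-a)^{-i}X_i\Big],\qquad X_i:=\tfrac12e^{y_i}\bar\chi_i(y_i)+|\bar\zeta_i|\,\mathbf 1\{1\le i\le J\}.\tag{8}$$
Put $D=2(J+1)e^{\Lambda+2}$ and $z=D(1-a)^{-J}$. Consider three events.

1. *$\sum_{i\le J}X_i\le D$.* Since $\mathbb EX_i\le e^{\Lambda+2}$ for $i\le J$, this has probability at least $1/2$.
2. *$\bar\zeta_0\le-z$.* Since $\zeta\le1$ and $z\ge4$, it suffices that the first sample of batch $0$ has $(u')^{-1/3}\ge Bz$. The probability is at least $(Bz)^{-3}$.
3. *$X_i=0$ for all $i>J$.* Since $\phi$ is nondecreasing and $\phi(\Lambda)\ge2$, the probability is
$$\prod_{i>J}\big(1-\phi(y_i)^{-2}\big)^B\ge\exp\Big(-\frac{2B}\eta\int_\Lambda^\infty\phi^{-2}\Big).$$

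The points $y_i$ are deterministic, so these events depend on disjoint sets of uniform variables and are independent. On their intersection the bracket in (8) is nonpositive for every $t$. By induction, $M_t<0$ and $x_t=y_t$ for all $t$. In particular $g_{T-1}=\sinh y_{T-1}\ge e^{\eta T}/3$. Hence
$$\mathcal R_T\ge\frac{e^{\eta T}}{6T(Bz)^3}\exp\Big(-\frac{2B}\eta\int_\Lambda^\infty\phi^{-2}\Big).$$
Finally, $J\le2\Lambda/\eta$ and $-\log(1-a)\le2a$, so $\log z=O(\Lambda+\log(1/\eta)+a\Lambda/\eta)$ with an absolute constant. ∎

*Proof of Lemma 5.* **First bound.** Use $F=\cosh$ without noise. For $t\le1/(2\eta)$ we have $g_t\ge1/2$, so $\mathcal R_T\ge\min\{1/2,1/(4\eta T)\}$. This proves the first bound. Since $g_0>1$, we also have $T\ge2$.

**Second bound.** Use $F(x)=\cosh(x-x^*)$ without noise, where $x^*\in(0,1)$ and $(1-x^*)/\eta\notin\mathbb Z$. Then $M_t=F'(x_t)\ne0$, so every step has length $\eta$. Thus $g_t+g_{t+1}\ge\eta$ and $\mathcal R_T\ge\eta/3$.

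**Third bound.** Let $\pi=a/(400B)$, $\mu=\sqrt\pi/2$, $I\sim\mathrm{Bernoulli}(\pi)$ and $Z=2\mu(I/\pi-1)$. Then $\mathbb EZ=0$ and $\mathbb EZ^2\le1$. Take a compactly supported $1$-Lipschitz function $c:\mathbb R\to[0,1]$ equal to $1$ on $[1-\eta T,1+\eta T]$. The losses
$$f(x;I)=\mu\log\cosh x+Z\int_{-\infty}^xc+|Z|\int_{\mathbb R}c$$
define a problem in $\mathcal P(\psi)$. Along the run,
$$M_t=\mu\tanh x_t-2\mu+2\mu P_t,\qquad P_t=\frac1\pi\sum_{i=0}^tw_{t,i}\bar I_i,$$
where $w_{t,0}=(1-a)^t$ and $w_{t,i}=a(1-a)^{t-i}$ for $i\ge1$. So the step is $+\eta$ whenever $P_t\le1/2$.

We have $\sum_i\sqrt{w_{t,i}}\le3/\sqrt a$. Subadditivity of the square root gives $\mathbb E\sqrt{P_t}\le3\sqrt{B\pi/a}=3/20$, and hence $\Pr(P_t>1/2)<1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the first $t$ steps equal $+\eta$. In that case $x_t\ge1$. Therefore
$$\mathcal R_T\ge\tfrac12\mu\tanh1\ge\sqrt{a/B}\,/120 .\qquad∎$$

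## C CONVERGENCE OF SSMD-EMA

*Proof of Theorem 3.* For either initialization, put $E_0=\rho(M_0-\nabla F(W_0))$ and $E_t=(1-a)E_{t-1}+\rho aZ(W_t;\xi_t)$. Then
$$M_t-\nabla F(W_t)=\frac{E_t}\rho+\sum_{i=1}^t(1-a)^{t-i+1}\big(\nabla F(W_{i-1})-\nabla F(W_i)\big).$$
By Lemma 1(i), the $i$th gradient difference has $S_q$ norm at most $2he^{h(t-i)}(1+g_t)$. For large $T$ we have $h\le a/4$, so $(1-a)e^h\le1-a/2$. Hypotheses (a) and (b) of Lemma 2 therefore hold with
$$b=4h/a,\qquad v(g)=\rho\sqrt a\,\psi(g),\qquad\nu=\rho\big(\psi(g_0)+\rho g_0\big).$$

Since $\lambda\le2$, we have $\kappa\le(9h_0+\rho\psi(4))T^{-1/4}$. Since $\eta/a\to0$, we have $U_0\le K$ for large $T$.

Choose $G=8\ell Ke^{32h_0^2}$, which exceeds $g_0$ and does not depend on $T$. Hypothesis (c) holds once $\kappa\le1/4$ and $\rho\psi(G)T^{-1/4}\le1/20$. Finally, $hT=h_0T^{1/4}$ and $\theta\ge T^{1/4}/(16h_0)$. The last term of (2) is thus at most $(1+g_0)e^{-h_0T^{1/4}}$. Because $g_0\le1+4\ell\Delta$, all conditions on $T$ involve only the stated parameters. ∎

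## D CONVERGENCE OF CLIPPED SSMD-MVR

*Proof of Theorem 4.* Take $T$ large enough that $h\le1/4$ and $\eta hT\le1$. Write $\mathbb E_{t-1}$ for conditioning on $\mathcal F_{t-1}$, and $\hat Y_t$ for the clipped increment.

**Step 1: error decomposition.** We have
$$\mathbb E_{t-1}Y_t=a\nabla F(W_t)+(1-a)\big(\nabla F(W_t)-\nabla F(W_{t-1})\big).$$
Lemma 1(i) and Assumptions 3 and 4 give $\mathbb E_{t-1}\|Y_t\|_F^2\le a^2\Psi(g_t)$, where
$$\Psi(g)=\rho^2\big[(1+\eta_0)\psi(1+2g)+g+2h_0(1+g)\big]^2 .$$
Since $\|Y_t-\hat Y_t\|_F\le\|Y_t\|_F^2/\sqrt a$, the conditional clipping bias has Frobenius norm at most $a^{3/2}\Psi(g_t)$.

Let $d_t=(\hat Y_t-\mathbb E_{t-1}\hat Y_t)/\sqrt a$. It is conditionally centered, with $\|d_t\|_F\le2$ and $\mathbb E_{t-1}\|d_t\|_F^2\le a\Psi(g_t)$. Put $z_0=0$ and $z_t=(1-a)z_{t-1}+d_t$.

The error $e_t=M_t-\nabla F(W_t)$ satisfies $e_0=-\nabla F(W_0)$ and $e_t=(1-a)e_{t-1}+\hat Y_t-\mathbb E_{t-1}Y_t$. Summing geometric series gives
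$$\sum_{i\le t}\|e_i\|_{S_q}\le\frac{g_0}a+\rho\sqrt a\sum_{i\le t}\big(\|z_i\|_F+\Psi(g_i)\big).\tag{9}$$

**Step 2: concentration.** The function $\Phi(z)=\sqrt{1+\|z\|_F^2}$ is convex, $1$-Lipschitz and $1$-smooth. Hence $X=\Phi(z_t)-\Phi((1-a)z_{t-1})$ satisfies $|X|\le\|d_t\|_F\le2$ and $\mathbb E_{t-1}X\le\frac12a\Psi(g_t)$. Using $e^X\le1+X+\frac32X^2$ for $|X|\le2$, we obtain $\mathbb E_{t-1}e^X\le e^{2a\Psi(g_t)}$.

Convexity gives $\Phi((1-a)z)\le(1-a)\Phi(z)+a$. Therefore
$$\exp\Big(\Phi(z_t)+a\sum_{i<t}\big(\Phi(z_i)-1\big)-2a\sum_{i=1}^t\Psi(g_i)\Big)$$
is a supermartingale with initial value $e$. Apply Ville's maximal inequality and use $aT=T^{1/3}$. Outside an event of probability at most $\exp(1-(h_0+1)T^{1/3})$, for all $t<T$,
$$a\sum_{i\le t}\|z_i\|_F\le(h_0+2)T^{1/3}+2a\sum_{i\le t}\Psi(g_i).\tag{10}$$

**Step 3: induction.** On the event (10), summing (1) and using (9) gives, for all $t<T$,
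$$F(W_{t+1})-F^*+\frac{3\eta}4\sum_{i\le t}g_i\le K_0+6\rho\eta\sqrt a\sum_{i\le t}\Psi(g_i),$$
where $K_0=\Delta+1+2\eta_0g_0+2\rho\eta_0(h_0+2)$. Put $K_1=K_0+6\rho\eta_0\Psi(1)$ and $G=1+4\ell K_1$. Neither depends on $T$, and $g_0\le G$.

Monotonicity gives $\Psi(g)\le\Psi(1)+\Psi(G)g$ on $[0,G]$. Take $T$ large enough that $6\rho\sqrt a\,\Psi(G)\le1/4$. If $g_0,\dots,g_t\le G$, then, since $\eta\sqrt a\,T=\eta_0$,
$$F(W_{t+1})-F^*+\frac\eta2\sum_{i\le t}g_i\le K_1 .$$
Lemma 1(iii) now gives $g_{t+1}\le G$, so this bound holds for every $t<T$.

On the exceptional event, use $g_t\le(1+g_0)e^{h_0T^{1/3}}$. Altogether,
$$\mathcal R_T\le\frac{2K_1}{\eta_0T^{1/3}}+(1+g_0)\,e^{1-T^{1/3}} .\qquad∎$$
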